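# Quartic Gradient Flows Can Take Exponential Time on Well-Conditioned Low-Rank Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a restricted isometry assumption, the factorized form of low-rank matrix recovery has no spurious local minimum, and randomly initialized gradient flows reach the solution almost surely. We show that they may need exponential time to do so. For every restricted isometry constant $\delta>0$, we construct least-squares problems of size $n$, whose solution has fixed rank and condition number 2, on which the flow from a small Gaussian initialization stays far from the solution until time $e^{cn}$, with probability at least $1-\delta$. The result covers the Euclidean geometry and the Bregman geometries of the quartic norm and Gram kernels.

For smooth strongly convex losses that are not quadratic, a variant of the construction makes gradient descent and NoLips, with a fixed step size, miss the solution forever from an open set of initial points.

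## 1 Introduction

We study the time that a randomly initialized gradient method needs to minimize $f(X)=F(XX^T)$, where $F$ is convex, has a low-rank minimizer, and is well conditioned on low-rank matrices. This is the standard setting for explaining the success of the Burer–Monteiro factorization [2].

The qualitative picture is well understood. For a least-squares loss with restricted isometry constant $\delta<1/2$, every second-order critical point of $f$ is a global minimizer [3, 4]. Gradient methods almost never converge to a strict saddle [5], and they have polynomial complexity once noise is added to their iterates [6, 7].

Much less is known without noise; see [9, Section 9]. Du et al. [8] built a function with a chain of saddles that takes exponential time to cross, but it is not a low-rank problem. Other negative results concern deep linear networks [13] or problems that have spurious minima [14]. For matrix sensing, the known results are positive: from a small random initialization, gradient descent and its preconditioned versions converge in time logarithmic in the dimension [10, 11, 12]. These results require $\delta$ to be at most of order $r^{-1/2}$, where $r$ is the rank of the solution. This leaves open whether a small *constant* $\delta$, which already gives a benign landscape, also gives efficient convergence.

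**Quartic geometries.** Dragomir, d'Aspremont and Bolte [1] proposed to minimize $f$ with the Bregman gradient method NoLips [15] and a quartic kernel. The quartic part of their *Gram kernel* matches that of $f$ when $F$ is perfectly conditioned, which led them to expect good performance under restricted isometry. They proved convergence to a critical point for semialgebraic objectives, without a complexity bound. One could hope that such a well-fitted geometry supplies the missing guarantee.

**Contributions.** We show that no such guarantee holds, in the Euclidean geometry or in the quartic ones.

Our main result, Theorem 2.1, gives an exponential lower bound for the associated flows. The loss is quadratic, $\delta$ is arbitrarily small, the rank is fixed and correctly specified, and the solution has condition number 2. Consequently, no iteration bound of the form $\mathrm{poly}(n)/\lambda$, valid for all small step sizes $\lambda$, can follow from a rank-independent restricted isometry constant. Theorem 4.1 treats a fixed step size and a smooth nonquadratic loss, where the iterates may never approach the solution.

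The mechanism differs from that of [8]. The trajectory moves slowly along a curve of approximate saddles, whose many escape directions are present at all times. The motion keeps exchanging these directions with contracting ones, so that every direction contracts on average. Averaging growth rates by rotation is a classical idea for linear systems [16, 17]. Our encoding of a flow by trigonometric polynomials is in the spirit of [18], and the spiral in Section 4 follows [19]. The new step is to make a nearly isometric least-squares problem perform the rotations exactly, through its own gradient.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $|x|$ for the Euclidean norm of a vector. Trigonometric polynomials are $2\pi$-periodic and may take values in a Euclidean space, with supremum norm $\|\cdot\|_\infty$. We often use that the derivatives of a quartic polynomial on a ball are bounded, independently of the dimension, in terms of its supremum on that ball.

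## 2 Hard Instances for Low-Rank Minimization

### 2.1 Problem Setup

Let $F$ be a convex function of a symmetric $n\times n$ matrix, minimized at some $Y^\star\succeq0$ of rank $r$. Let $f(X)=F(XX^T)$ for $X\in\mathbb R^{n\times r}$. For $0<\delta<1/2$, we use the restricted isometry property
$$(1-\delta)\|\Delta\|^2\le\nabla^2F(Y)[\Delta,\Delta]\le(1+\delta)\|\Delta\|^2\quad\text{for all }Y\text{ and all }\Delta\text{ of rank at most }r/\delta. \tag{RIP}$$
It implies the usual property of order $2r$.

Fix $\alpha,\beta\ge0$ and $\sigma>0$. The Gram kernel of [1] is
$$h(X)=\frac\alpha4\|X\|^4+\frac\beta4\|X^TX\|^2+\frac\sigma2\|X\|^2 .$$
It is the norm kernel if $\beta=0$ and the Euclidean kernel if $\alpha=\beta=0$. NoLips with step size $\lambda$ is the iteration $\nabla h(X^+)=\nabla h(X)-\lambda\nabla f(X)$, and its continuous-time limit is
$$\frac{d}{dt}\nabla h(X)=-\nabla f(X). \tag{Flow}$$

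**Theorem 2.1 (Exponential time).** *For every $\delta\in(0,1/2)$ and every kernel $h$ as above, there are $r\in\mathbb N$ and $c>0$ such that the following holds for infinitely many $n$. There exist*

- *a matrix $Y^\star\succeq0$ of rank $r$, with nonzero eigenvalues 1 and 2,*
- *a strongly convex quadratic loss $F(Y)=\frac12\|\mathcal A(Y-Y^\star)\|^2$ satisfying (RIP),*

*such that, for every $0<\varsigma\le n^{-2}$, the solution of (Flow) started from a matrix with independent $\mathcal N(0,\varsigma^2)$ entries satisfies, with probability at least $1-\delta$,*
$$\|X(t)X(t)^T-Y^\star\|_{\rm op}\ge\tfrac12\qquad\text{for all }0\le t\le e^{cn}.$$

The same trajectory still converges almost surely to a factor of $Y^\star$, by [4, 5, 23].

**Corollary 2.2.** *On these instances, for each $\varsigma\le n^{-2}$ and all sufficiently small $\lambda$, NoLips needs at least $e^{cn}/\lambda$ iterations to reach an error below $1/4$ in operator norm, with probability at least $1-2\delta$.*

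*Proof.* NoLips is the explicit Euler scheme for (Flow) in the variable $\nabla h(X)$. As $\lambda\to0$, it converges to the flow uniformly over bounded time intervals and bounded sets of initial points. ∎

In Sections 2 and 3 we rescale $h$ and time so that $\sigma=1$ and the flow reads
$$\frac d{dt}\big[X\,M(X^TX)\big]=-\nabla F(XX^T)X,\qquad M(S)=(1+\alpha\operatorname{Tr}S)I+\beta S. \tag{1}$$

The rows of $X$ will form three blocks. The block $X_1$ is learned first and steers the random initialization. The block $X_2$ must grow for $Y^\star$ to be recovered. The block $X_3$ travels along a long curve, the *track*, and its motion keeps $X_2$ small.

### 2.2 Stabilizing a Saddle by Rotation

We first build a periodic symmetric matrix that is usually close to an unstable one, yet has small average growth rates.

**Lemma 2.3.** *Let $q\ge3$, $g\in(0,1)$ and $\ell>0$. There are trigonometric polynomials $R(\theta)\in SO(q)$ and $\Lambda(\theta)$, with $\Lambda$ diagonal, such that each $\Lambda_{ii}$ takes values in $[0,g]$, has mean $g/q$, and*
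$$\frac1{2\pi}\int_0^{2\pi}\|R\Lambda R^T-g\,e_1e_1^T\|^2\,d\theta\le\ell^2 .$$

*Proof.* Cut the circle into $q$ equal arcs. On the $i$-th arc, let $\Lambda=g\,e_ie_i^T$ and let $R$ be a rotation with $Re_i=e_1$. The integral is then zero. Since $SO(q)$ is connected, $R$ can be made smooth by changing it on arbitrarily short arcs. Replace $\Lambda$ by a Fejér mean of high order, which preserves its bounds and its mean. Finally, trigonometric polynomial loops are dense among the smooth loops of a compact semisimple group [20, Prop. 3.5.3], so we can approximate $R$ by one. ∎

Let $N(\theta)$ be the symmetric matrix with zero diagonal that agrees below the diagonal with the skew-symmetric matrix $R^TR'$. Set
$$A_0=R\Lambda R^T,\qquad A_1=RNR^T .$$
If $\dot\theta=v$ and $\dot x=(A_0(\theta)+vA_1(\theta))x$, then $\zeta=R(\theta)^Tx$ satisfies
$$\dot\zeta=\big(\Lambda+v(N-R^TR')\big)\zeta. \tag{2}$$
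For every speed $v(t)$, this system is upper triangular with diagonal $\Lambda$.

### 2.3 The Track

Let $d=2p+1$ and $\mathcal H=\{x\in\mathbb C^{\{-p,\dots,p\}}:x_{-j}=\bar x_j\}$, a real Euclidean space of dimension $d$. We write its symmetric operators as Hermitian matrices $Z$. The *track* is the curve of unit vectors
$$\gamma(\psi)=U_\psi\gamma_0,\qquad U_\psi=\operatorname{diag}(e^{ij\psi}),\qquad\gamma_0=d^{-1/2}(1,\dots,1).$$
Its speed $|\gamma'|\le p$ is constant. In this subsection, $C$ denotes absolute constants.

Let $Z^{(l)}=(Z_{j,j-l})_j$ be the $l$-th diagonal of $Z$. Let $\tau_l(Z)$ be $d$ times its mean, and let $Q_l(Z)$ be this diagonal minus its mean. Then $\tau_l(\gamma\gamma^*)=e^{il\psi}$ and $Q_l(\gamma\gamma^*)=0$. Replacing $Z$ by $U_\psi ZU_\psi^*$ multiplies $\tau_l$ and $Q_l$ by $e^{il\psi}$.

To a trigonometric polynomial $a=\sum_la_le^{il\psi}$ we associate the linear map $\hat a(Z)=\sum_la_l\tau_l(Z)$. It satisfies $\hat a(\gamma\gamma^*)=a(\psi)$.

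**Lemma 2.4.** *If $\deg a\le p/2$, then $\|\hat a(Z)\|\le2\|a\|_\infty\|Z\|_*$.*

*Proof.* Let $a^\sharp$ have coefficients $a_l/(1-|l|/d)$. Expanding $\gamma^*Z\gamma$ gives
$$\hat a(Z)=\frac d{2\pi}\int_0^{2\pi} a^\sharp(\psi)\,\gamma^*Z\gamma\,d\psi .$$
By the Bernstein–Szegő inequality [21, Ch. X], multiplying the coefficients by $|l|$ increases the supremum norm by a factor of at most $\deg a\le d/4$. A geometric series then gives $\|a^\sharp\|_\infty\le2\|a\|_\infty$. Since $\frac d{2\pi}\int\gamma\gamma^*d\psi=I$, we also have $\frac d{2\pi}\int|\gamma^*Z\gamma|\,d\psi\le\|Z\|_*$. ∎

The penalty
$$\mathcal D(Z)=\sum_{|l|\le p}|Q_l(Z)|^2\le\|Z\|^2$$
vanishes on the track. The next lemma, proved in Appendix A, shows that its transverse curvature does not degrade with $p$. We assume from now on that $p$ is large enough for it to apply.

**Lemma 2.5.** *There is an absolute constant $c_0>0$ such that, for all large $p$ and all $y\in\mathcal H$ orthogonal to $\gamma(\psi)$ and $\gamma'(\psi)$, we have $\mathcal D(y\gamma^*+\gamma y^*)\ge c_0|y|^2$.*

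It follows that any slowly varying normal force can be produced exactly.

**Lemma 2.6.** *Let $\nu(\psi)\in\mathcal H$ be orthogonal to $\gamma(\psi)$ and $\gamma'(\psi)$. Suppose that $U_{-\psi}\nu(\psi)$ is a trigonometric polynomial of degree at most $p/2$. Then there is a quadratic form $\mathcal N$, with $|\mathcal N(Z)|\le C\|\nu\|_\infty\|Z\|^2$, such that $x\mapsto\mathcal N(xx^*)$ has value $0$ and gradient $\nu(\psi)$ at $\gamma(\psi)$.*

*Proof.* Define $(\mathcal Jy)_{jk}=(y_j+y_{-k})/\sqrt d$ for $y\in\mathbb C^d$. On $\mathcal H$, this equals $y\gamma_0^*+\gamma_0y^*$. Let $\mathsf H$ be the operator of the quadratic form $y\mapsto\mathcal D(\mathcal Jy)$ on $\mathcal H$. Its kernel is spanned by $\gamma(0)$ and $\gamma'(0)$. By Lemma 2.5, the polynomial
$$\epsilon(\psi)=\mathsf H^{\dagger}U_{-\psi}\nu(\psi)=\sum_j\epsilon_je^{ij\psi}$$
satisfies $\|\epsilon\|_\infty\le\|\nu\|_\infty/c_0$. Set
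$$\mathcal N(Z)=\operatorname{Re}\sum_{|l|\le p}\big\langle Q_l(Z),\,Q_l(\mathcal J\eta_l(Z))\big\rangle,\qquad\eta_l(Z)=\sum_j\epsilon_j\,\tau_{j+l}(Z).$$
On the track, $Q_l=0$ and $\eta_l=e^{il\psi}\epsilon(\psi)$. The derivative at $\gamma(\psi)$ in the direction $U_\psi y$ is therefore $\langle y,\mathsf H\epsilon(\psi)\rangle=\langle U_\psi y,\nu(\psi)\rangle$, as required.

For the bound, note that $|Q_l(\mathcal J\eta)|\le2|\eta|/\sqrt d$, and that $|\tau_j(Z)|^2\le4d\,|Z^{(j)}|^2$ when $|j|\le3p/2$. The $\eta_l$ are Fourier coefficients of $\epsilon(-\psi)\sum_{|j|\le3p/2}\tau_je^{ij\psi}$. Parseval's identity gives $\sum_l|\eta_l|^2\le4d\|\epsilon\|_\infty^2\|Z\|^2$, and the Cauchy–Schwarz inequality concludes. ∎

We say that a quadratic form $\mathcal Q$ has *size at most $\epsilon$* if
$$-\epsilon\big(\|Z\|^2+(\operatorname{Tr}Z)^2\big)\le\mathcal Q(Z)\le\epsilon\|Z\|_*^2 .$$
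The upper bound will serve for restricted isometry. The stronger lower bound will keep $F$ convex.

**Proposition 2.7 (Exact forces on the track).** *Let $a$ and $w$ be trigonometric polynomials of degree at most $p/4$, with $w$ real, and let $\kappa\in[0,1/2]$.*

*(a) There is a form $\mathcal Q_a$ of size at most $C\|a\|_\infty^2$ such that $x\mapsto\|\hat a(xx^*)\|^2+\mathcal Q_a(xx^*)$ vanishes with its gradient on the track.*

*(b) There is a form $\mathcal R_w$ of size at most $C\|w\|_\infty$ such that $x\mapsto2(1-\kappa|x|^2)\hat w(xx^*)+\mathcal R_w(xx^*)$ has gradient $w'(\psi)\gamma'(\psi)/|\gamma'|^2$ at $\gamma(\psi)$.*

*Proof.* (a) By the Fejér–Riesz theorem, there is a complex trigonometric polynomial $b$ with $\deg b\le\deg a$ and $\|a(\psi)\|^2+|b(\psi)|^2=\|a\|_\infty^2$. The homogeneous quartic
$$\|\hat a(xx^*)\|^2+|\hat b(xx^*)|^2-\|a\|_\infty^2|x|^4$$
vanishes on the track, so its gradient $\nu$ there is orthogonal to $\gamma$ and $\gamma'$. Moreover, $U_{-\psi}\nu$ has degree at most $p/2$, and $\|\nu\|_\infty\le C\|a\|_\infty^2$ by Lemma 2.4. With $\mathcal N$ from Lemma 2.6, take
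$$\mathcal Q_a=|\hat b|^2-\|a\|_\infty^2(\operatorname{Tr}Z)^2-\mathcal N .$$

(b) We may assume $w\ne0$. On the track, the function $(2-|x|^2)\hat w(xx^*)$ has value $w$ and zero radial derivative. Let $\mathcal N$ be the form that Lemma 2.6 associates with the normal part of its gradient. Take
$$\mathcal R_w=-(1-2\kappa)\,\hat w\operatorname{Tr}Z+\frac{\hat w^2+\mathcal Q_w}{\|w\|_\infty}-\mathcal N .$$
By (a), the middle term does not affect the gradient on the track. The lower size bound follows from $\hat w^2/\|w\|_\infty-|\hat w\operatorname{Tr}Z|\ge-\frac14\|w\|_\infty(\operatorname{Tr}Z)^2$, and the upper one from Lemma 2.4. ∎

### 2.4 The Instance

**Parameters.** We choose them in the following order. Each small parameter is sufficiently small in terms of $\delta$, $h$ and the earlier choices.

1. A small $s>0$. Let $\kappa\le2s^2$ solve $\kappa(1-\kappa)=s^2$, and set $g=1-\kappa$ and $q=\lceil4/s\rceil$.
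2. A small $\ell>0$, and $A_0,A_1$ from Section 2.2. Let $D\ge1$ bound their degrees. Set $m=2D+1$, $k=\lceil100/\delta^2\rceil m$ and $r=k+m$.
3. A small $\varepsilon_1$, then a small $\omega$, then a small $\varepsilon_2$.
4. A large odd integer $L$. Set $K=\lceil9/\omega\rceil L$ and $p=4(DK+3L)$.

From now on, the constants $c$, $C$ and those in $O(\cdot)$ are independent of $\omega$, $\varepsilon_2$ and $L$. Constants written $C'$ are only independent of $L$.

**The speed.** With $\varrho=1-1/L$, define
$$v(\psi)=\bar v\,|\varphi(2\psi)|^2\cos^L\psi,\qquad\varphi(\psi)=\frac1L\sum_{j=0}^{L-1}\varrho^je^{ij\psi}=\frac{1-\varrho^Le^{iL\psi}}{L(1-\varrho e^{i\psi})},$$
where $0<\bar v\le1$. We have $|\varphi|\le1$, $\varphi(0)\ge\frac12$ and $|\varphi'/\varphi|\le2L$. Hence
$$v(0)\ge\frac{\bar v}4,\qquad|v'|\le9Lv\le\omega Kv\ \text{ on }\left[-\tfrac\pi4,\tfrac\pi4\right],\qquad v\le e^{-L/15}\ \text{ on }\left[\tfrac\pi8,\tfrac\pi4\right]. \tag{3}$$
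The polynomial $v$ has degree at most $3L$ and only odd frequencies. So there is a trigonometric polynomial $w$ with
$$w(0)=0,\qquad w'=-\frac{2|\gamma'|^2}{sK}\,v. \tag{4}$$
Parseval's identity gives $\int_0^{2\pi}|v|\le2\pi\bar v/L$, and thus $\|w\|_\infty\le4\pi\bar vp^2/(sKL)$. We fix $\bar v$, independent of $L$, so that $\|v\|_\infty$ and $\|w\|_\infty$ are at most $\varepsilon_2$.

**The rotations.** We use $m$ copies of the loop with staggered phases $\theta_j=K\psi+2\pi j/m$, so that few copies are rotating at any given time. On $\mathbb R^{qm}$, define
$$P=\bigoplus_{j=1}^me_1e_1^T,\qquad E(\psi)=\bigoplus_{j=1}^m\big[A_0(\theta_j)+v(\psi)A_1(\theta_j)\big]-gP+\chi(\psi)I .$$
The scalar polynomial $\chi$ is determined by the requirement $\langle P,E(\psi)\rangle=2s^2m\,w(\psi)$. Note that $\deg E\le p/4$.

Since $m>2D$, the average of $\|A_0(\theta_j)-ge_1e_1^T\|^2$ over $j$ equals the integral in Lemma 2.3. For small $\varepsilon_2$, this gives
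$$\|\chi\|_\infty\le2\ell\le s/4,\qquad\|E\|_\infty^2\le\ell_1s^2m,\quad\text{where }\ell_1=16q\ell^2/s^2. \tag{5}$$
By the choice of $\ell$, the ratio $\ell_1/s$ is as small as we wish.

**The loss.** Add a unit vector $x_*$ orthogonal to $\mathcal H$, and set
$$\mathbb R^n=\mathbb R^k\ \oplus\ \mathbb R^{qm}\ \oplus\ \big((\mathbb Rx_*\oplus\mathcal H)\otimes\mathbb R^m\big),\qquad Y^\star=\operatorname{diag}(2I_k,P,0).$$
Thus $Y^\star$ has rank $r$, and $L\le n\le C'L$.

For a symmetric $Y$, let $Z=Z(Y)$ be the partial trace of its block $Y_{33}$ over $\mathbb R^m$, divided by $sm$. The functions of Section 2.3 are applied to the compression of $Z$ to $\mathcal H$, which changes sizes by a factor of at most 3. Write
$$z=\operatorname{Tr}Z,\qquad z_*=\langle x_*,Zx_*\rangle,\qquad\mathcal T(Z)=z_*\big(z-\tfrac12\langle x_*,Z\gamma_0\rangle\big).$$
With $b=(2s-\kappa)m/(2k)$, we define
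$$\mathcal L(Y)=\operatorname{diag}\big(bz_*I_k,\ \kappa zP-\hat E(Z),\ 0\big),$$
$$F(Y)=\tfrac12\|Y-Y^\star+\mathcal L(Y)\|^2+s^3m\big(z^2-\|Z\|^2+\mathcal D(Z)\big)+s^2m\,\mathcal Q(Z), \tag{6}$$
where $\mathcal Q=\varepsilon_1\mathcal T+\mathcal R_w+\mathcal Q_E/(2s^2m)$. By (5) and Proposition 2.7, $\mathcal Q$ has size at most $s$.

**Proposition 2.8.** *The function $F$ is a positive definite quadratic form in $Y-Y^\star$, and it satisfies (RIP).*

*Proof.* Since $Z(Y^\star)=0$, $F$ is a quadratic form in $\Delta=Y-Y^\star$. We have $s^2m\|Z\|^2\le\|\Delta_{33}\|^2$, so the lower size bound on $\mathcal Q$ gives
$$F\ge\tfrac12\|\Delta+\mathcal L\Delta\|^2-2s\|\Delta_{33}\|^2 .$$
The map $\mathcal L$ reads only the block $33$ and writes only into other blocks. The right-hand side is therefore positive for $\Delta\neq0$.

Let $J=r/(\delta m)$, which depends only on $\delta$. If $\operatorname{rank}\Delta\le r/\delta$, then $s^2m\|Z\|_*^2\le J\|\Delta\|^2$. By Lemma 2.4 and (5),
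$$\|\mathcal L\Delta\|\le\big(\sqrt{m/k}+2s\sqrt J+2\sqrt{\ell_1J}\big)\|\Delta\|\le\tfrac\delta5\|\Delta\| .$$
The last two terms of (6) are at most $4sJ\|\Delta\|^2$ in absolute value. For small $s$, (RIP) follows. ∎

**The landscape near the track.** On the subspace $X_2=0$, expanding (6) gives $f=f_0+f_1+f_2$, where
$$\begin{aligned}
f_0&=\tfrac12\|X_1X_1^T-(2-bz_*)I\|^2+\|X_1X_3^T\|^2+\tfrac12\|X_3^TX_3\|^2+\tfrac m2(1-\kappa z)^2\\
&\qquad+s^3m\big(z^2-\|Z\|^2+\mathcal D\big)+\Phi,\qquad\qquad\Phi=\tfrac12\big(\|\hat E\|^2+\mathcal Q_E\big),\\
f_1&=s^2m\,\varepsilon_1\mathcal T,\qquad\qquad f_2=s^2m\big(2(1-\kappa z)\hat w+\mathcal R_w\big).
\end{aligned}$$
On bounded sets, $f_2$ and its derivatives are $O(\varepsilon_2)$. By homogeneity and Proposition 2.7(a), both $\mathcal D$ and $\Phi$ vanish with their gradients in $X$ whenever the $\mathcal H$-component of $X_3$ has the form $\gamma(\psi)\otimes V$.

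For $\xi=\cos u\,\gamma(\psi)+\sin u\,x_*$, let $\mathcal M(\psi,u)$ be the set of matrices
$$X_1=\sqrt{2-b\sin^2u}\,[I_k,0]\,O,\qquad X_2=0,\qquad X_3=\sqrt s\,\xi\otimes[0,I_m]\,O,\qquad O\in O(r).$$
Let $\Sigma$ be the subspace where $X_2=0$ and $X_3\in\operatorname{span}(x_*,\gamma_0)\otimes\mathbb R^{m\times r}$. The gradients of $f_0$, $f_1$ and $h$ map $\Sigma$ to itself. The flow of $f_0+f_1$ thus preserves $\Sigma$, and its restriction to $\Sigma$ does not depend on $\omega$, $\varepsilon_2$ or $L$.

**Proposition 2.9.** *All points of the sets $\mathcal M(\psi,u)$ are critical for $f_0$, with a common value $f_0^\star$.*

*(a) On $\Sigma$, the Hessian of $f_0$ is positive definite transversally to $\bigcup_u\mathcal M(0,u)$.*

*(b) At a point of $\mathcal M(\psi,0)$, the kernel of the Hessian of $f_0$ is spanned by the variations of $O$, $\psi$ and $u$. Its other eigenvalues are at least $c$.*

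*(c) On $\mathcal V=\bigcup_\psi\mathcal M(\psi,0)$, the gradient of $f_0+f_1$ vanishes, and its Hessian is at least $c$ on the normal space to $\mathcal V$ in $\{X_2=0\}$.*

*Proof.* Take $O=I$. First restrict to $X_3=\xi\otimes V$ with $\xi$ fixed. The second line of $f_0$ vanishes there with its gradient. The first line is a strongly convex quadratic function of the matrix of inner products of the $r$ rows of $X_1$ and $V$. Since $\kappa(1-\kappa)=s^2$, it is minimized at $\operatorname{diag}((2-b\sin^2u)I,sI)$, with a value independent of $\xi$. This minimizer is invertible, so in these directions the Hessian is positive definite modulo rotations.

The remaining perturbations of $X_3$ lie in $\xi^\perp\otimes\mathbb R^{m\times r}$. Write them as
$$U=\sqrt s\,y\otimes[0,I_m]+U_\circ,$$
where $y\perp\xi$ and $U_\circ$ is orthogonal to all matrices of the first type. They cause no first-order change in $f_0$. They interact with the previous directions only through $z_*$ in the first square, which accounts for the dependence of $X_1$ on $u$. This interaction vanishes at $u=0$. Their other second-order contribution to $f_0-\Phi$ is
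$$(2-b\sin^2u-s)\|U'\|^2+2s^2\|U_\circ\|^2+s^3m\,\mathcal D(y\xi^*+\xi y^*), \tag{7}$$
where $U'$ consists of the first $k$ columns of $U$. On $\Sigma$ we have $\Phi=0$ and $y\parallel\partial_u\xi$, which proves (a).

Let $u=0$. The Hessian of $\Phi$ annihilates the directions of the first paragraph, and those with $U_\circ=0$ and $y\in\operatorname{span}(\gamma',x_*)$. By (5), its norm is at most an absolute constant times $\ell_1s$. When $y\perp\gamma',x_*$, Lemma 2.5 shows that (7) is at least $\min(2,c_0)s^2\|U\|^2$. Since $\ell_1/s$ is small, (b) follows.

Finally, $f_1$ vanishes on $\mathcal V$ with its gradient. Its second-order term is $s^2m\varepsilon_1z_*\ge0$, which is positive along the variation of $u$. This proves (c). ∎

## 3 Dynamics of the Bregman Flow

Along the flow, $f$ decreases. By (RIP), the trajectories considered below stay in a ball of radius $C$. On this ball, the vector field of (1) has derivatives bounded independently of $n$.

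### 3.1 Motion Along the Track

On $\mathcal V$, the matrix $S=X^TX$ has eigenvalues $2$ and $s$. Let $M_0=1+\alpha(2k+sm)+\beta s$ be the eigenvalue of $M(S)$ corresponding to $s$. By Propositions 2.7(b) and 2.9(c), the only nonzero block of $\nabla f$ on $\mathcal V$ is the third one, which equals
$$s^{3/2}\,\frac{w'(\psi)}{|\gamma'|^2}\,\gamma'(\psi)\otimes[0,I_m]\,O .$$
Moving $\psi$ leaves $S$ unchanged. Hence $\mathcal V$ is invariant under (1), and by (4) the angle $\theta=K\psi$ satisfies exactly
$$M_0\dot\theta=v(\psi). \tag{8}$$

For a general $X$, let $\rho$ be the distance from $(X_1,0,X_3)$ to $\mathcal V$. If $\rho$ is small and $\bar\psi$ is the parameter of a nearest point, Lemma 2.4 gives $\tau_K(Z)=e^{iK\bar\psi}+O(\rho)$. We define $\theta=K\psi$ as the argument of $\tau_K(Z)$ that lies within $O(\rho)$ of $K\bar\psi$.

This defines $\psi$ continuously modulo $2\pi$. Indeed, the normalized Dirichlet kernel $|\langle\gamma(\psi),\gamma(\psi')\rangle|$ is close to 1 only if $\psi-\psi'$ is within a small multiple of $1/p$ of $2\pi\mathbb Z$. The first two derivatives of $\theta$ with respect to $X$ are $O(1)$.

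**Proposition 3.1 (Trapping).** *There are $\rho_1>0$, independent of $\omega$, $\varepsilon_2$ and $L$, and $y_1>0$, independent of $L$, such that the following holds for large $L$. If $\rho\le\rho_1$, $|\theta|\le1$ and $\|X_2\|\le y_1$ at time $0$, then*
$$\|X_2(t)\|\le C'\|X_2(0)\|\qquad\text{for }0\le t\le e^{L/20}.$$

*Proof.* Set $\mathcal E=\rho+\|X_2\|^2$. The flow commutes with $X_2\mapsto-X_2$, so $X_2$ changes the velocities of $X_1$ and $X_3$ by $O(\|X_2\|^2)$.

*Step 1: attraction.* Let $\Psi=f_0+f_1-f_0^\star$, evaluated at $(X_1,0,X_3)$. By Proposition 2.9(c), there is $\rho_0>0$ such that, for $\rho\le\rho_0$,
$$\rho^2/C\le\Psi\le C\rho^2,\qquad\|\nabla\Psi\|\ge\rho/C .$$
The part of the vector field due to $f_2$ is $O(\varepsilon_2)$ in $C^1$ norm. On $\mathcal V$ it is tangent to $\mathcal V$, so it lies in the kernel of $\nabla^2\Psi$. Its contribution to $\dot\Psi$ is therefore $O(\varepsilon_2\rho^2)$. For small $\varepsilon_2$, we obtain
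$$\dot\Psi\le-3c\,\Psi+C\|X_2\|^4. \tag{9}$$
We fix this $c$ for the rest of the proof, decreasing it so that $c\le s/(4M_0+8\beta)$.

Let $T\le e^{L/20}$ be maximal such that
$$|\psi|\le\pi/4\quad\text{and}\quad\mathcal E(t)\le\rho_0e^{-ct}\qquad\text{on }[0,T]. \tag{10}$$
Comparing with the exact motion on $\mathcal V$, we have on this interval
$$M_0\dot\theta=v+O(\mathcal E),\qquad\dot S=O(\mathcal E). \tag{11}$$
In particular, $S(t)=\bar S+O(e^{-ct})$, where $\bar S$ is the Gram matrix of a nearest point of $\mathcal V$ at time $T$.

*Step 2: averaging.* By (3) and (11), $\frac d{dt}(1/v)\le\omega+C\omega\,\mathcal E/v$. For small $\omega$, Grönwall's lemma gives
$$1/v\le C'+2\omega t,\qquad\text{and hence}\qquad\int_0^T\mathcal E/v\,dt\le C'.$$
Let $\Theta$ be a periodic primitive of $\Lambda_{ii}-g/q$ with $|\Theta|\le2\pi$. Using (3) and (11) again,
$$\Big|\Lambda_{ii}(\theta_j)-\frac gq-M_0\frac d{dt}\frac{\Theta(\theta_j)}{v}\Big|\le2\pi\omega+C\,\frac{\mathcal E}v .$$
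Since $g/q+\chi\le s/2$, integration gives, for $0\le t'\le t\le T$,
$$\frac1{M_0}\int_{t'}^t\big(\Lambda_{ii}(\theta_j)+\chi-s\big)\le-2c(t-t')+10\pi\omega t+C'. \tag{12}$$

*Step 3: the second block.* By (1) and (6), the matrix $W=X_2M(S)$ satisfies
$$\dot W=\Big[\big((1-\kappa z)P+\hat E(Z)\big)W-WS\Big]M(S)^{-1}.$$
Up to an error $O(e^{-ct})\|W\|$, we may replace $S$ by $\bar S$, and $(1-\kappa z)P+\hat E(Z)$ by $gP+E(\psi)$. The latter has operator norm at most $3/2$. In an eigenbasis of $\bar S$, the columns of $W$ then decouple.

Columns associated with the eigenvalue 2 decay at rate at least $c$. For a column associated with $s$, multiply its $j$-th block by $R(\theta_j)^T$ and call the result $\zeta$. By the computation (2) and by (11), up to an error of the same order,
$$M_0\dot\zeta=\big(\Lambda(\theta_j)+(\chi-s)I+v(N-R^TR')\big)\zeta .$$
This system is triangular, of size $q$, with bounded entries. We solve it by back substitution, using (12) at most $q$ times. Its propagator from $t'$ to $t$ has norm at most
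$$C'(1+t-t')^q\,e^{-2c(t-t')+10\pi q\omega t}\le C'e^{-c(t-t')+ct/2}, \tag{13}$$
provided that $20\pi q\omega\le c$. Restoring the error terms by variation of constants,
$$e^{ct/2}\|W(t)\|\le C'\|W(0)\|+C'\int_0^te^{-ct'/2}\,\big(e^{ct'/2}\|W(t')\|\big)\,dt'.$$
Grönwall's lemma yields
$$\|X_2(t)\|\le C'e^{-ct/2}\|X_2(0)\|. \tag{14}$$

*Step 4: the exit time.* Inserting (14) in (9) gives $\mathcal E(t)\le(C\rho_1+C'y_1^2)e^{-ct}$. For small $\rho_1$ and $y_1$, the second inequality in (10) is thus strict.

By (11), $\theta$ can decrease by at most $C$ in total. By (3) and (11), it advances by at most $e^{L/20-L/15}+C$ while $\psi\in[\pi/8,\pi/4]$. Crossing that interval requires an advance of $K\pi/8$. For large $L$, the first inequality in (10) is therefore strict as well. Hence $T=e^{L/20}$. ∎

### 3.2 Random Initialization

It remains to show that a small random initialization leads into the trap.

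*Proof of Theorem 2.1.* By Proposition 2.8, $F$ has the required form.

*Step 1: leaving the origin.* The vector field of (1) is $BX+H(X)$, where $B=-\nabla F(0)$, $H(0)=0$ and $\|DH(X)\|\le C\|X\|^2$. From (6),
$$\langle B,Y\rangle=\langle Y^\star,Y\rangle+2kb\,z_*+\kappa m\,z-2s^2m\,\hat w(Z).$$
By the choice of $b$, the matrix $B$ has eigenvalue 2 on $\mathbb R^k\oplus(x_*\otimes\mathbb R^m)$. Its other eigenvalues are at most 1. Let $\Sigma_*\subset\Sigma$ be the space of matrices with columns in this top eigenspace. We identify it with $\mathbb R^{r\times r}$.

Shift time so that the flow starts at $t_0=\frac12\log\varsigma$, from $e^{2t_0}\Omega$ with $\Omega$ standard Gaussian. Decompose $\Omega=\Omega_*+\Omega'$ with $\Omega_*\in\Sigma_*$ and $\Omega'\perp\Sigma_*$. Then
$$X(t)=e^{2t}\Omega_*+e^{2t_0}e^{(t-t_0)B}\Omega'+\int_{t_0}^te^{(t-t')B}H(X(t'))\,dt'. \tag{15}$$
With probability tending to 1, $\|\Omega'\|\le2\sqrt{nr}$. Since $e^{t_0}\le1/n$, the middle term then has norm at most $2\sqrt{r/n}\,e^t$.

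Let $\Omega_*$ range over a bounded set. If $t_1$ is a sufficiently negative constant, (15) is a contraction on the unit ball of the norm $\sup_{t\le t_1}e^{-t}\|X(t)\|$. This is because $\int_{-\infty}^te^{2(t-t')}e^{3t'}dt'=e^{3t}$.

The same argument applies to the flow of $f_0+f_1$ on $\Sigma$, with $t_0=-\infty$ and $\Omega'=0$. It gives a solution
$$\Xi(t;\Omega_*)=e^{2t}\Omega_*+O(e^{3t})\qquad(t\to-\infty),$$
which is smooth in $\Omega_*$ and $\varepsilon_1$. The quadratic part of $f_2$ involves only the $\mathcal H$-component of $X_3$, so $\nabla f_2(\Xi)=O(\varepsilon_2e^{3t})$. Thus $\Xi$ solves (15) up to an error $O(\varepsilon_2+n^{-1/2})$ in the weighted norm. By contraction up to $t_1$, and Grönwall's lemma afterwards, for each fixed $T$,
$$\|X(t)-\Xi(t;\Omega_*)\|\le C_T(\varepsilon_2+n^{-1/2}),\qquad\|X_2(t)\|\le C_Tn^{-1/2}\qquad(t_0\le t\le T). \tag{16}$$
The second bound follows from $\frac d{dt}\|X_2\|\le(1+C\|X\|^2)\|X_2\|$. The constant $C_T$ does not depend on $\omega$, $\varepsilon_2$, $L$ or $\varsigma$.

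*Step 2: the case $\varepsilon_1=0$.* Here $\Xi$ stays in $\Sigma_*$, where $f_0$ is a strongly convex function of $XX^T$ with $X$ square. Its set of minimizers is $\mathcal M(0,\pi/2)$.

Every other critical point is a strict saddle. Indeed, the gradient $G$ of the convex function at such a point satisfies $GX=0$ and $G\not\succeq0$. So $X$ is singular, and we can choose vectors $x,y$ with $x^TGx<0$ and $y\in\ker X\setminus\{0\}$. Then $xy^T$ is a direction of negative curvature.

Bounded trajectories of an analytic gradient flow converge [23]. The points attracted to linearly unstable fixed points of a diffeomorphism form a null set [5], and we apply this to the time-one map. Moreover, $\Omega_*\mapsto\Xi(0;\Omega_*)$ is a local diffeomorphism: its derivative at 0 is the identity, and $\Xi(t;\Omega_*)=\Xi(0;e^{2t}\Omega_*)$.

Hence $\Xi$ converges to $\mathcal M(0,\pi/2)$ for $\Omega_*$ in an open set of full measure. Fix a compact subset $\mathcal K$ of this set with Gaussian measure at least $1-\delta/2$. The convergence is uniform on $\mathcal K$.

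*Step 3: reaching the track.* Modulo the free action of $O(r)$, the set $\bigcup_u\mathcal M(0,u)$ is a circle of equilibria of the flow of $f_0$ on $\Sigma$. It is normally attracting by Proposition 2.9(a). On this circle,
$$\mathcal T(u)=\sin^2u\,\big(1-\tfrac14\sin2u\big).$$
This function has a positive derivative on $(0,\pi/2]$ and a nondegenerate minimum at $0$.

By Fenichel's theorem [22], for small $\varepsilon_1$ the circle persists as an invariant curve of the flow of $f_0+f_1$, and attracts a fixed neighborhood with asymptotic phase. The equation on this curve is
$$\dot u=-\varepsilon_1\big(\mu(u)\mathcal T'(u)+o(1)\big),$$
where $\mu>0$ and $o(1)$ tends to zero in $C^1$ norm with $\varepsilon_1$. The set $\mathcal M(0,0)$ remains critical for every $\varepsilon_1$, so it is the unique equilibrium near $u=0$. Therefore $\mathcal M(0,\pi/2)$ has a neighborhood in $\Sigma$, independent of $\varepsilon_1$, that is attracted to $\mathcal M(0,0)$ for all small $\varepsilon_1>0$.

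By Step 2 and continuity in $\varepsilon_1$, we can now fix $\varepsilon_1$ so that $\Xi(t;\Omega_*)$ converges to $\mathcal M(0,0)$, uniformly for $\Omega_*\in\mathcal K$.

*Step 4: conclusion.* Choose $T$ large, then $\omega$ and $\varepsilon_2$ small, then $L$ large. With probability at least $1-\delta$, we have $\Omega_*\in\mathcal K$ and $\|\Omega'\|\le2\sqrt{nr}$. On this event, (16) shows that $X(T)$ satisfies the assumptions of Proposition 3.1. Hence $\|X_2(t)\|\le C'n^{-1/2}$ from the initial time until $T+e^{L/20}$, and
$$\|XX^T-Y^\star\|_{\rm op}\ge\|X_2X_2^T-P\|_{\rm op}\ge\tfrac12 .$$
Since $n\le C'L$, the theorem follows. ∎

## 4 Application to NoLips with a Fixed Step Size

A fixed step size breaks the exact identities (2) and (8). They can be restored by a small nonquadratic correction of the loss, and the trap then becomes permanent.

**Theorem 4.1 (Failure of convergence).** *For every $\delta\in(0,1/2)$ and every kernel $h$, there are $n$, $r$ and $\lambda_0>0$ with the following property. For each $\lambda\in(0,\lambda_0]$, there is a $C^\infty$ strongly convex loss $F$ with Lipschitz gradient, satisfying (RIP), whose minimizer $Y^\star$ is an orthogonal projector of rank $r$. From a nonempty open set of initial points, the NoLips iterates for this loss do not converge, and $\|X^t(X^t)^T-Y^\star\|_{\rm op}\ge\frac12$ for all $t$.*

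In particular, the semialgebraicity assumption in the convergence theorem of [1] cannot be removed, however small the restricted isometry constant is.

*Proof.* Normalize $\sigma=1$. Start from the loss (6) built for $\delta/2$, with the first block deleted, so that $r=m$. Take $\varepsilon_1=0$, $v=w=0$, $K=1$ and a fixed large $p$. The proofs of Propositions 2.8 and 2.9(b) are unchanged. For small $|u|$, the sets $\mathcal M(\theta,u)$ thus form a manifold $\mathcal M$ of minima of $f_0$, with positive definite transverse Hessian. It lies above the surface
$$\xi(\theta,u)=\cos u\,\gamma(\theta)+\sin u\,x_* .$$
Set $\eta=2\lambda/M_0$ and $\eta'=s\eta/2$. We add two terms to $F$.

*Step 1: a spiral on the surface.* With $\phi=\theta-1/u$, let $V(\theta,u)=e^{-\omega/u}(2-\cos\phi)$ for $u>0$, and $V=0$ for $u\le0$. Extend $V$ off the surface, affinely in the normal directions. By the implicit function theorem, for small $|u|$ we can choose its normal derivative so that $\xi^+=\xi-\eta'\nabla V(\xi)$ lies on the surface. The extension is smooth, and all its derivatives vanish at $u=0$.

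We view $V$, $\theta$ and $u$ as functions of $Y$ through the leading eigenvector of $Z(Y)$, scaled by the square root of its eigenvalue. Add $s^2mV$ to $F$. As in Section 3.1, NoLips then preserves $\mathcal M$ and acts on it by $\xi\mapsto\xi^+$.

*Step 2: exact triangular form.* Let $\theta_j^+$ be the phases of $\xi^+$, and let $O_j=R(\theta_j)^TR(\theta_j^+)$. For $O_j$ near $I$, there is a unique upper triangular matrix $T_j$ with diagonal entries
$$1+\eta\big(\Lambda_{ii}(\theta_j)+\chi-s\big)$$
such that $O_jT_j$ is symmetric. Indeed, this is a square linear system in the off-diagonal entries of $T_j$, and it is invertible at $O_j=I$. Define the symmetric matrix $E'(\theta,u)$ by
$$I+\eta\big(gP+\cos^2u\,E(\theta)+E'-sI\big)=\bigoplus_jR(\theta_j^+)\,T_j\,R(\theta_j)^T, \tag{17}$$
and add $-\langle E',Y_{22}\rangle$ to $F$. The dynamics on $X_2=0$ are unchanged. The linearized update of $X_2$ along $\mathcal M$ is now multiplication by (17).

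Since $E'=O(u^2)$, both added terms vanish to third order on the closed curve $\{XX^T:X\in\mathcal V\}$. Multiply them by a smooth cutoff equal to 1 within distance $u_0$ of this curve and to 0 beyond $2u_0$. Their Hessians are then $O(u_0)$. For small $u_0$, chosen after $\omega$, the loss has all the stated properties.

*Step 3: the motion on the surface.* As $u\to0^+$,
$$\theta^+-\theta=\frac{\eta'e^{-\omega/u}}{|\gamma'|^2}\big(-\sin\phi+o(1)\big),\qquad\phi^+-\phi=-\frac{\eta'e^{-\omega/u}}{u^4}\big(\omega(2-\cos\phi)+\sin\phi+o(1)\big).$$
The function $\omega(2-\cos\phi)+\sin\phi$ has a zero $\phi_0\in(-\pi/2,0)$ at which its derivative is positive. So for a short interval $I$ around $\phi_0$ and a large $\theta_0$, the region $\{\phi\in I,\ \theta\ge\theta_0\}$ is invariant, where $\theta$ is lifted to the real line.

In this region $u=1/(\theta-\phi)$, and the increments of $\theta$ equal $(1+O(\omega))c_1e^{-\omega\theta}$ for a constant $c_1>0$. Hence $\theta\to\infty$, and the increment at time $t$ is of order $1/(\omega(t+t_0))$ for some $t_0>0$. One revolution takes $O(\omega(t+t_0))$ steps. The mean of $\Lambda_{ii}(\theta_j)$ over these steps is a nearly uniform Riemann sum, equal to $g/q+O(\omega)$. Cutting a time interval into full revolutions and a remainder gives
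$$\sum_{t'\le t''<t}\eta\big(\Lambda_{ii}(\theta_j)+\chi-s\big)\le-\frac{\eta s}2(t-t')+C\omega t+C'. \tag{18}$$

*Step 4: nearby points.* Let $\Psi=f_0-f_0^\star$, and now measure $\rho$ and $\mathcal E$ relative to $\mathcal M$. For small $\lambda$, the unmodified iteration contracts $\Psi$ near $\mathcal M$ on $X_2=0$. The modification changes $\Psi(X^+)$ by a function that vanishes with its gradient on $\mathcal M$ and whose Hessian tends to zero with $u$. Hence
$$\Psi^+\le e^{-3c}\Psi+C'\|X_2\|^4, \tag{19}$$
with a constant $0<c\le\eta s/4$ independent of $\omega$.

Suppose that $\mathcal E\le\rho_0e^{-ct}$ up to some time. The increments of $(\theta,u)$ differ from those of Step 3 by $O(\mathcal E)$. For small $\rho_0$ this error is negligible, because $e^{-\omega/u}$ decays only like $1/(t+t_0)$. So Step 3 still applies.

For small $\omega$, (18) and back substitution give the bound (13) for products of the matrices $T_j$. The actual update of $X_2$ differs from (17) by at most $C'\mathcal E\|X_2\|$. The discrete Grönwall lemma then gives (14), and (19) gives $\mathcal E(t)\le C'\mathcal E(0)e^{-ct}$. If $\mathcal E(0)$ is small, the assumed bound thus holds for all $t$ by induction.

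For an open set of initial points, $X_2$ therefore stays small forever, while $X^t(X^t)^T$ accumulates at every point of the closed curve. ∎

## 5 Conclusion

A restricted isometry constant, however small, does not by itself make randomly initialized gradient flows efficient for low-rank minimization, and the norm and Gram kernels do not change this. A polynomial guarantee needs a further ingredient, such as a constant that decreases with the rank, random measurements or injected noise.

Our instances rely on exact identities, and we make no claim about perturbed or random ones. Two questions remain open. The first is whether the exponential bound holds for a quadratic loss with a step size independent of $n$; our proofs do not give this. The second is the largest $\delta$, as a function of $r$, that still guarantees convergence in polynomial time.

## Appendix A. Proof of the Transverse Curvature Bound

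By equivariance, it suffices to prove Lemma 2.5 at $\psi=0$. The orthogonality conditions then read $\sum_jy_j=\sum_jjy_j=0$. Let $\mu_l$ be the mean of $y_j+y_k$ over the pairs with $j+k=l$. Then
$$\mathcal D(y\gamma_0^*+\gamma_0y^*)=\frac1d\sum_{|j|,|k|,|j+k|\le p}|y_j+y_k-\mu_{j+k}|^2=\sum_j\frac{2(d-|j|)}d|y_j|^2+\frac1d\sum_{j,k}\mathsf k_p(j,k)\,y_j\bar y_k,$$
where
$$\mathsf k_p(j,k)=2\cdot\mathbf 1_{|j+k|\le p}-4\sum_{l:\ |l|,|l-j|,|l-k|\le p}\frac1{d-|l|}.$$

Identify vectors isometrically with step functions on $[-1,1]$. The multiplier in the first term is at least 1 and converges uniformly as $p\to\infty$. The kernels $\mathsf k_p$ are uniformly bounded and converge almost everywhere. The operators in the second term therefore converge in Hilbert–Schmidt norm to a compact operator.

Suppose that the lemma fails. Then there are unit vectors satisfying the orthogonality conditions, with $p\to\infty$, on which the form tends to 0. Let $y$ be a weak limit of a subsequence; it is orthogonal to the affine functions. By compactness, the second term converges to its limiting value at $y$. This value is at most $-1$, so $y\neq0$.

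By weak lower semicontinuity, the limiting form is at most 0 at $y$. But this form is a positive multiple of
$$\iint_{|a|,|b|,|a+b|\le1}|y(a)+y(b)-\mu(a+b)|^2\,da\,db,$$
where $\mu$ is the corresponding conditional mean. Hence $y(a)+y(b)=\mu(a+b)$ almost everywhere on this hexagon. Applying $\partial_a(\partial_a-\partial_b)$ in the sense of distributions gives $y''=0$ on $(-1,1)$. So $y$ is affine, and therefore zero, a contradiction. ∎
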